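# Approximating the Epidemic Threshold of Stochastic Spreading Processes over Time-Varying Networks Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the epidemic threshold of a network with independently switching links can be estimated efficiently, and show that it cannot unless P = PSPACE. The main result concerns the exact stochastic SIS process on a chain of $L$ copies of a given $n$-node undirected network, with recovery rate one. It is PSPACE-hard to distinguish networks whose mean extinction time is exponential in $L$ at a fixed constant infection rate from those where it is still logarithmic in $L$ at infection rate $2^{n^{1/10}}$. This holds with maximum degree five and with aggregated-Markovian links whose hidden transition rates all equal one. On a single finite network, the corresponding gap problem for the mean extinction time is PSPACE-complete. For the linearized model with two-state links and heterogeneous rates written in binary, the almost sure stability threshold is PSPACE-hard to approximate within a factor $2^{N^{1-\varepsilon}}$, where $N$ is the input length. For that same model, a closed formula gives the mean stability threshold to within the maximum degree.

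## 1 Introduction

Whether an infection persists depends on the network that carries it. For the susceptible-infected-susceptible (SIS) process on a static network, this dependence is understood well enough to be useful. Extinction takes logarithmic time when the ratio of infection rate to recovery rate stays below the inverse spectral radius [1]. It takes exponential time, even on a path, once that ratio exceeds an absolute constant [2].

Real contacts come and go. For an explicitly listed periodic sequence of contact graphs, the mean-field threshold is still an eigenvalue [3]. For links that switch at random, Ogura and Preciado [4] introduced *aggregated-Markovian edge-independent* (AMEI) networks, which extend edge-Markovian graphs [5] to non-exponential switching times. They observed that the direct stability test for the linearized epidemic needs a matrix of exponential size. They replaced it by a sufficient condition for almost sure stability that uses an $n\times n$ matrix. Their work raises a basic question: can some tractable criterion locate the threshold of every AMEI network, at least roughly?

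We prove that the answer is no, unless P = PSPACE. This is true for the stochastic epidemic itself, with identical nodes, bounded degree and unit hidden rates, even if an error factor $2^{n^{1/11}}$ is allowed. A similar statement holds for almost sure stability of the linearized model with heterogeneous rates.

Several hardness results are close to ours. Computing SIR infection probabilities exactly is NP-hard [6]. Computing expected arrival times in stochastic temporal graphs exactly is #P-hard, but they can be approximated efficiently when link probabilities are not too small [7]. Approximating the Lyapunov exponent of a pair of matrices is NP-hard [8], in a model where all entries switch together. PSPACE-hardness is known for a traveler playing against random link failures [9], for games on temporal graphs with succinct schedules [10], and for evolutionary games on static graphs [11]. These three models contain a player, a common clock or a programmable interaction rule. Ours has none of them.

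The proofs use temporal walks with bounded waiting times, called *restless* in [12]. Such walks can be found in polynomial time when the temporal graph is listed explicitly [13]. We show that their existence among independently switching links can encode a quantified Boolean formula. The passage from one cell to a long chain uses the classical block and contour method [14].

Section 2 describes the models. Section 3 states the results, and Section 4 builds the network behind them. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Preliminaries and Problem Statement

### 2.1 Aggregated-Markovian Networks

An *AMEI network* [4] is a finite simple undirected graph whose links carry independent, irreducible, finite-state Markov processes. A link is *active* when its process lies in a designated set of states. The processes are stationary and are defined for all real times. We write $A(t)$ for the adjacency matrix of the active links.

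A *permanent* link is always active. A *two-state* link $e$ is activated at rate $u_e>0$ and deactivated at rate $v_e>0$. A network has *unit rates* if every nonzero transition rate of every hidden process equals one. Hidden processes are listed explicitly in the input.

A *walk* is a piecewise constant, node-valued function of time with finitely many jumps, each along a link that is active at that moment.

### 2.2 Spreading Processes

In the *SIS process*, an infected node recovers at rate $1$ and transmits at rate $\beta$ along each active link. All nodes are infected at time $0$, and $\tau$ is the first time at which none is.

We use the graphical representation [15]. Each node carries Poisson recovery marks of rate $1$, and each link carries Poisson arrows of rate $\beta$ in each direction. An *infection path* is a walk that jumps only along arrows and meets no recovery mark. It may start at any node and time. Then $\tau>t$ exactly when some infection path spans $[0,t]$. Infection paths are monotone in $\beta$ and in the set of active links.

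The linearized model of [4], with a common infection rate and recovery rates $D=\operatorname{diag}(\delta_i)$, $\delta_i>0$, is
$$\Sigma:\quad \dot p(t)=(\beta A(t)-D)\,p(t).$$
Let $\Phi(t)$ be its transition matrix. The entry $\Phi(t)_{ji}$ is the total weight of walks $w$ from $i$ to $j$ over $[0,t]$. A walk with $k$ jumps has weight $\beta^k\exp(-\int_0^t\delta_{w(s)}\,ds)$, and its jump times are integrated against Lebesgue measure.

With $\|\cdot\|$ the spectral norm, the limit $\Lambda(\beta)=\lim t^{-1}\log\|\Phi(t)\|$ exists and is constant almost surely [16]. It is nondecreasing in $\beta$. The system $\Sigma$ is almost surely exponentially stable exactly when $\Lambda(\beta)<0$. Submultiplicativity of the norm, supermultiplicativity of diagonal entries and the ergodic theorem give
$$T^{-1}E\log\Phi(T)_{ii}\ \le\ \Lambda(\beta)\ \le\ T^{-1}E\log\|\Phi(T)\| \tag{1}$$
for all $i$ and $T>0$. We put $\beta_{\rm as}=\sup\{\beta:\Lambda(\beta)<0\}$.

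### 2.3 Problem Statement

The SIS process on a finite network always dies out, so its threshold is defined along a growing family. A *cell* $\mathcal C$ is an AMEI network with two terminals $a$ and $b$. The *chain* $\mathcal C_L$ consists of $L$ independent copies, with terminal $b$ of each copy identified with terminal $a$ of the next. Let $\tau_L$ be the extinction time on $\mathcal C_L$, and set
$$\underline\beta=\sup\{\beta:E\tau_L=O(\log L)\},\qquad \overline\beta=\inf\{\beta:\liminf_{L\to\infty}L^{-1}\log E\tau_L>0\}.$$
Then $\underline\beta\le\overline\beta$. We accept any value between them as *the epidemic threshold* of $\mathcal C$. The problem is to approximate this threshold, or $\beta_{\rm as}$, from a description of the network.

Our reductions start from a quantified Boolean formula
$$\Psi=Q_1x_1\cdots Q_Kx_K\ \phi(x_1,\dots,x_K),\qquad Q_k\in\{\exists,\forall\}.$$
Here $\phi$ is a conjunction of $M\ge1$ clauses, each with one to three literals on distinct variables. Deciding whether $\Psi$ is true is PSPACE-complete [17].

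## 3 Complexity of Thresholds in Random Graph Processes

### 3.1 The Stochastic Process

**Theorem 3.1.** *There are an absolute constant $\beta_0$ and a polynomial-time algorithm that maps $\Psi$ to a cell $\mathcal C$ with unit rates, whose chains have maximum degree at most five, such that the following holds. Let $n$ be the number of nodes of $\mathcal C$, and let $L\ge2$.*

1. *If $\Psi$ is true, then $E\tau_L\ge2^L$ for every $\beta\ge\beta_0$.*
2. *If $\Psi$ is false, then $E\tau_L\le2^n\log_2L$ for every $\beta\le2^{n^{1/10}}$.*

*In particular, approximating the epidemic threshold of a cell within a factor $2^{n^{1/11}}$ is PSPACE-hard. The same holds with unit rates replaced by permanent and two-state links whose rates are written in binary.*

*Proof.* See Subsection 5.2. ∎

The switching is essential. If all links of a connected cell are permanent and its chains have maximum degree five, then $1/5\le\underline\beta\le\overline\beta\le\beta_0$, by [1] and Lemma 5.3(a) below.

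For a single finite network we obtain the exact complexity.

**Corollary 3.2.** *Fix $\varepsilon\in(0,1/2)$ and a rational $\beta\ge\beta_0$. For $n$-node AMEI networks with unit rates and maximum degree at most five, distinguishing $E\tau\ge2^{n^{1-\varepsilon}}$ from $E\tau\le2^{n^\varepsilon}$ is PSPACE-complete.*

*Proof.* See Subsection 5.2. ∎

**Remark 3.3.** Theorem 3.1 also excludes short certificates. Suppose that some sufficient condition for $E\tau_L=O(\log L)$ has certificates of polynomial length that can be checked in polynomial time. Suppose also that it holds whenever $\beta\le2^{-n^{1/11}}\underline\beta$. Applying it at $\beta=\beta_0$ would certify exactly the false formulas, so NP = PSPACE.

### 3.2 The Linearized Process

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$. Consider $\Sigma$ on networks of maximum degree at most four with two-state links. Let the recovery and switching rates be rationals written in binary, and let $N$ be the input length. It is PSPACE-hard to distinguish $\beta_{\rm as}\le1$ from $\beta_{\rm as}\ge2^{N^{1-\varepsilon}}$.*

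*Proof.* See Subsection 5.3. ∎

This gap is nearly the largest possible. We have $\|A(t)\|\le n$, and we may restrict walks to the two ends of any one link $e$. These two observations give
$$\min_i\delta_i/n\ \le\ \beta_{\rm as}\ \le\ (1+v_e/u_e)\max_i\delta_i,$$
and the two bounds differ by a factor $2^{O(N)}$.

The exponential-size test of [4, Proposition 3.1] is much easier to approximate. Let $\Pi$ be the generator of the joint link state $\theta$, and let $F_\theta$ be the corresponding adjacency matrix. The *mean stability threshold* $\beta_{\rm mean}$ is the supremum of those $\beta$ for which
$$\Pi\otimes I_n+\bigoplus_\theta(\beta F_\theta-D) \tag{2}$$
is Hurwitz stable.

**Proposition 3.5.** *Consider an undirected network with two-state links and maximum degree $\Delta\ge1$. For a link $e=\{i,j\}$, put*
$$\gamma_{i,e}=\delta_i\,\frac{\delta_i+u_e+v_e}{\delta_i+u_e},\qquad \beta_e=\sqrt{\gamma_{i,e}\gamma_{j,e}}.$$
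*Then $\Delta^{-1}\min_e\beta_e\le\beta_{\rm mean}\le\min_e\beta_e$.*

*Proof.* See Subsection 5.4. ∎

## 4 Encoding a Formula in Independent Links

Two observations drive the construction.

First, take $r$ independent links, each active for a small fraction $\rho$ of the time. They are all active for a fraction $\rho^r$ of the time, whatever their speeds. The frequency of these coincidences, however, is set by the fastest link. A time window of suitable length therefore contains a coincidence essentially only when some link is fast. This implements a clause.

Second, suppose that the entrance and the exit of a subnetwork are never open at nearly the same time, and that its only resting place is at its far end. A walk must then cross the subnetwork twice. This implements a universal quantifier without copying the subnetwork.

Put $J=3K+M$. By repeating clauses, we assume that $J$ exceeds any given constant. Asymptotic notation refers to $J\to\infty$, with absolute implied constants.

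### 4.1 The Graph

A *wire* is a path whose interior nodes belong to no other wire. For each $k\le K$, the graph $\mathcal M$ has two pairs of wires, $X_k=(X_k^0,X_k^1)$ and $Y_k=(Y_k^0,Y_k^1)$. Their ends lie among nodes $a_1,\dots,a_{K+1}$, $b_1,\dots,b_{K+1}$ and $c_0,\dots,c_K$, as follows.

- Both wires of $Y_k$ join $c_{k-1}$ to $c_k$, where $c_0=a_{K+1}$ and $c_K=b_{K+1}$.
- If $Q_k=\exists$, both wires of $X_k$ join $a_k$ to $a_{k+1}$, and $b_k=b_{k+1}$.
- If $Q_k=\forall$, then $X_k^0$ joins $a_k$ to $a_{k+1}$, and $X_k^1$ joins $b_k$ to $a_{k+1}$.

Let $\mathcal M_k$ consist of all $Y$-wires and the pairs $X_l$ with $l\ge k$. Its terminals are $a_k$ and $b_k$, and $\mathcal M=\mathcal M_1$. A universal level looks like this:

```
 a_k ---X_k^0---+
                +--- a_{k+1} ===[ M_{k+1} ]=== b_{k+1}
 b_k ---X_k^1---+
```

The links are divided into $J$ *bands*. Band $j$ involves $r_j\le3$ pairs and contributes one link to each wire of those pairs. The order of the links along a wire is arbitrary. The links listed in the table are *slow*, and all others are *fast*.

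| Band $j$ | Pairs | Slow links |
|---|---|---|
| $3k-2$ | $X_k$ | none |
| $3k-1$ | $X_k,\ Y_k$ | those on $X_k^0$ and $Y_k^1$ |
| $3k$ | $X_k,\ Y_k$ | those on $X_k^1$ and $Y_k^0$ |
| $3K+i$ | $Y_k$, for each $x_k$ in clause $i$ | that on $Y_k^\sigma$, if $x_k=\sigma$ falsifies its literal |

Thus $\mathcal M$ is simple, has maximum degree at most four, and has at most $6J$ links and at most $6J$ nodes.

Vectors $x,y\in\{0,1\}^K$ *select* the wires $X_k^{x_k}$ and $Y_k^{y_k}$, and hence $r_j$ links of band $j$. The band is *violated* if all these links are slow. By the table,
$$\text{no band is violated}\iff x=y\ \text{ and }\ \phi(x)\text{ is true}. \tag{3}$$

### 4.2 The Time Scales

There are two free parameters: an integer $m\ge6J$, and a time $W_0$ that is an integer power of two. Put
$$G=2^m,\qquad H=G^{J^3},\qquad \rho=G^{-4J^4}.$$
Let $\rho_j=\rho^{2K}$ for the bands $j=3k-2$ with $k\le K$, and let $\rho_j=\rho$ for all other bands. Define
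$$W_j=W_{j-1}\,\rho_j^{r_j}/G .$$
A link $e$ of band $j$ is a two-state link with
$$v_e=1/W_j\ \text{ if it is fast},\qquad v_e=\rho_j/W_j\ \text{ if it is slow},\qquad u_e=\rho_jv_e .$$
Since $2K^2+4K+3M\le J^2$, we have
$$G/W_{j-1}\le v_e\le1/W_j,\qquad HW_0/W_J\le G^{5J^6}. \tag{4}$$

Put $\omega_k=W_{3k-3}$ for $1\le k\le K+1$, and $\omega_{K+2}=W_J$. The nodes $a_k$ and $b_k$ are called *stations*. Every node $w$ has a *patience* $\omega(w)$:

- $\omega(a_k)=\omega_k$ and $\omega(b_1)=\omega_1$;
- $\omega(b_{k+1})=\omega_k$ if $Q_k=\forall$;
- $\omega(w)=W_J$ if $w$ is not a station.

Let $V_k=\{w:\omega(w)\le\omega_k\}$. For $k\le K$, every node of $\mathcal M_k$ other than $a_k$, $b_k$ and $b_{k+1}$ lies in $V_{k+1}$.

### 4.3 Itineraries and Restless Crossings

**Definition 4.1.** An *itinerary with $d$ legs* consists of stations $s_0,\dots,s_d$ and successive nonoverlapping intervals $I_1,\dots,I_d$, each of length $W_J$, such that:

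- $s_{i-1}\ne s_i$, and these stations are joined by a simple path that is active throughout $I_i$;
- for $0<i<d$, the smallest interval containing $I_i$ and $I_{i+1}$, called the *stay* at $s_i$, has length at most $\omega(s_i)$.

**Definition 4.2.** A *crossing* of $\mathcal M_k$ is a walk in $\mathcal M_k$ from one terminal to the other that visits neither in between. Its *span* is the interval from its first jump to its last. A crossing is *restless* if, for each $2\le l\le K+2$, it never remains in $V_l$ for an uninterrupted time longer than $H\omega_l$.

**Proposition 4.3.**

(a) *Let $\Psi$ be true. Fix a direction between $a_1$ and $b_1$ and an interval of length $W_0/3$. With probability $1-O(2^KJ/G)$, the interval contains an itinerary in that direction with at most $3\cdot2^K$ legs.*

(b) *Let $\Psi$ be false. The probability that a fixed interval of length $HW_0$ contains the span of a restless crossing of $\mathcal M$ is at most $G^{-5}$.*

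*Proof.* See Subsection 5.1. ∎

## 5 Proofs of Main Results

### 5.1 Proof of Proposition 4.3

**Lemma 5.1.** *Select $r=r_j$ links of band $j$, not all slow, and fix an interval of length at least $W_{j-1}/6$. With probability $1-O(1/G)$, it has a subinterval of length $W_j$ throughout which all the selected links are active.*

*Proof.* Take $R\ge G\rho_j^{-r}/7$ consecutive subintervals of length $W_j$. Let $\xi_i$ indicate that the selected links are active throughout the $i$th one. Then $\mu=E\xi_i\ge(\rho_j/2e)^r$. For $d\ge1$, the Markov property gives
$$\frac{E\xi_i\xi_{i+d}}{\mu^2}=\prod_e\Bigl(1+\rho_j^{-1}e^{-(u_e+v_e)(d-1)W_j}\Bigr),$$
where the product is over the selected links. Expand the product and sum over $d$. A nonempty set $S$ of selected links contributes at most
$$\frac{2\rho_j^{-|S|}}{\min\{1,\ W_j\sum_{e\in S}v_e\}}.$$
If $S$ contains a fast link, the denominator is $1$. Otherwise $|S|\le r-1$ and the denominator is at least $\rho_j$. In both cases the contribution is at most $2\rho_j^{-r}$. There are at most seven sets $S$, so
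$$\frac{\operatorname{Var}\sum_i\xi_i}{(R\mu)^2}\le\frac1{R\mu}+\frac{28\rho_j^{-r}}{R}=O(1/G).$$
Chebyshev's inequality finishes the proof. ∎

We apply this lemma to successive bands, each time inside the first subinterval found for the previous band. That interval depends only on earlier bands, so it is independent of the current band.

*Proof of Proposition 4.3(a).* We prove the following claim by downward induction on $k$.

Fix $x_1,\dots,x_{k-1}$ for which the rest of $\Psi$ is true. Fix also a direction between $a_k$ and $b_k$, and an interval $I$ of length $\omega_k/3$. For each $l<k$, delete the wire $Y_l^{1-x_l}$, and treat the links of bands $3l-1$ and $3l$ on $Y_l^{x_l}$ as permanent. Then, except with probability $f_k$, the graph $\mathcal M_k$ has an itinerary in $I$ in that direction with at most $d_k$ legs. Only bands $j>3k-3$ enter this event.

For $k=K+1$, no clause band is violated. Applying Lemma 5.1 to bands $3K+1,\dots,J$ gives an interval of length $W_J$ on which all selected $Y$-wires are active. Thus $d_{K+1}=1$ and $f_{K+1}=O(M/G)$.

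Let $k\le K$, and let $\sigma$ be a value of $x_k$ that keeps the formula true. In one half of $I$, apply Lemma 5.1 to bands $3k-2$, $3k-1$ and $3k$ with $x_k=y_k=\sigma$. This gives an interval $I'$ of length $\omega_{k+1}$. Throughout $I'$, the wire $X_k^\sigma$ is active, and so are the two links of these bands on $Y_k^\sigma$.

Apply the induction hypothesis in the middle third of $I'$. Then add a leg along $X_k^\sigma$ in the first or the last third, according to the direction wanted. The stay at $a_{k+1}$ lies in $I'$, so it is short enough. We obtain an itinerary between the outer end of $X_k^\sigma$ and $b_{k+1}$.

If $Q_k=\exists$, this is the required itinerary. If $Q_k=\forall$, both values of $\sigma$ are available. The value $0$ connects $a_k$ with $b_{k+1}$, and the value $1$ connects $b_k$ with $b_{k+1}$. Use one value in each half of $I$ and concatenate. The stay at $b_{k+1}$ lies in $I$, so it is shorter than $\omega_k=\omega(b_{k+1})$.

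Hence $d_k\le2d_{k+1}+2$ and $f_k\le2f_{k+1}+O(1/G)$. The case $k=1$ is assertion (a). ∎

*Proof of Proposition 4.3(b).* Suppose that a restless crossing exists. We extract nested crossings of $\mathcal M_1,\mathcal M_2,\dots$, and choose values $x_1,x_2,\dots$ that keep the formula false. Given the crossing of $\mathcal M_k$, there are three cases.

- Suppose $Q_k=\exists$. Between its first and last jumps the crossing lies in $V_{k+1}$, so its span has length at most $H\omega_{k+1}$. It uses every link of some wire $X_k^\sigma$, and it contains a crossing of $\mathcal M_{k+1}$. Set $x_k=\sigma$.
- Suppose $Q_k=\forall$ and the crossing visits $b_{k+1}$. Consider its part up to the first such visit and its part after the last. Each part has span of length at most $H\omega_{k+1}$ and contains a crossing of $\mathcal M_{k+1}$. One part uses all of $X_k^0$, and the other uses all of $X_k^1$. Choose $x_k$ to keep the formula false, and retain the part that uses $X_k^{x_k}$.
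- Suppose $Q_k=\forall$ and the crossing avoids $b_{k+1}$. Its span has length at most $H\omega_{k+1}$, and it uses all of $X_k^0$ and all of $X_k^1$. Stop.

If we never stop, we reach a crossing of $\mathcal M_{K+1}$. Its span has length at most $HW_J$, and for each $k$ it uses every link of some wire $Y_k^{y_k}$.

Let $t$ be a point of the innermost span. Call a link of band $j$ *near* $t$ if it is active at some time within distance $HW_j$ of $t$. The retained spans are nested, and $\omega_{k+1}=W_{3k}\le W_j$ for $j\le3k$. By (3), one of the following therefore occurs.

**(F1)** For some $(x,y)$ that violates a band, all selected links are near $t$.

**(F2)** For some $k$ and $x_1,\dots,x_{k-1}$, all links of $X_1^{x_1},\dots,X_{k-1}^{x_{k-1}},X_k^0,X_k^1$ are near $t$.

Partition the given interval into pieces of length $w$. A link $e$ of band $i$ is active at some time in an interval of length $d$ with probability at most $\rho_i+u_ed=\rho_i(1+v_ed)$. If $v_ew\le1$, the probability that $e$ is near some point of a given piece is therefore at most $4H\rho_i$.

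For (F1), fix $(x,y)$ and a violated band $j$, and take $w=W_j/\rho$. The condition $v_ew\le1$ holds for the slow links of band $j$ and for all links of earlier bands. Since $\prod_{i\le j}\rho_i^{r_i}=G^jW_j/W_0$, independence bounds the probability by
$$\frac{HW_0}{w}\prod_{i\le j}(4H\rho_i)^{r_i}\le H\,G^J(4H)^{3J}\rho .$$

For (F2), take
$$w=W_{3k-2}=W_0\,G^{-(3k-2)}\rho^{2Kk+4(k-1)}.$$
Use the $3(k-1)$ links of the first $k-1$ wires and the two links of band $3k-2$. The product of their parameters $\rho_i$ is $\rho^{2K(k+1)+2(k-1)}$. The probability is thus at most
$$H\,G^J(4H)^{3J}\rho^{2K-2(k-1)}\le H\,G^J(4H)^{3J}\rho .$$

There are at most $4^K+K2^K\le G$ cases, and $4^{3J}\le G$. The total probability is at most $G^{2+J+J^3-J^4}\le G^{-5}$. ∎

### 5.2 Proofs of Theorem 3.1 and Corollary 3.2

We first recall a contour estimate from oriented percolation [14], with its proof. Consider the sites $(j,t)\in\mathbb Z^2$ with $0\le j\le L$, $t\ge0$ and $j+t$ even. Bonds lead from $(j,t)$ to $(j\pm1,t+1)$, so each unit square of the strip contains exactly one bond.

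**Lemma 5.2.** *Suppose that any $k$ given bonds are all closed with probability at most $2^{-10k}$. For integers $L,T\ge1$, the probability that no open path leads from level $0$ to level $T$ is at most $T2^{-L}$.*

*Proof.* Tile $[0,L]\times[0,T]$ by the clipped diamonds centered at the sites, and color those reachable from level $0$. Orient each side separating a colored diamond from an uncolored one so that the colored diamond is on its right. At every corner with $0<j<L$, equally many oriented sides enter and leave.

Suppose that level $T$ is not reached. Then each column contains one more rightward side than leftward sides. Hence a self-avoiding path of oriented sides leads from $j=0$ to $j=L$. Its length $k$ is at least $L$, and at least $k/2$ of its sides point rightward. Each rightward side crosses a bond from a reached site to an unreached site, and that bond is closed. The probability is at most $(T+1)\sum_{k\ge L}4^k2^{-5k}\le T2^{-L}$. ∎

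A *keeper* of a subgraph over an interval is an infection path inside the subgraph that spans the whole interval. A *sweep* of a path graph is an infection path inside it from one end to the other. We will use the following fact repeatedly:
$$\text{a sweep of a path graph during } I \text{ meets every keeper of that graph over } I. \tag{5}$$
Indeed, both move by nearest-neighbor jumps, and almost surely no two arrows are simultaneous. Where two infection paths meet, we may pass from either one to the other.

Set $\beta_0=2^{26}$. We have not tried to optimize this constant.

**Lemma 5.3.** *Suppose that all links of a subgraph are active throughout an interval of length $t\ge1$.*

(a) *If the subgraph is a path with $\ell$ links and $\beta\ge\beta_0$, it has a keeper except with probability $2^{23}\,t\,2^{-\ell}$.*

(b) *If it is a path with at most $3\ell$ links and $\beta\ge\beta_0$, it has a sweep in a prescribed direction except with probability $\exp(-\lfloor t/\ell\rfloor2^{-\ell/8})$.*

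(c) *If it has $\nu$ nodes and maximum degree at most five, and $\beta\le2^J$, it has a keeper with probability at most $\exp(-\lfloor t\rfloor4^{-J\nu})$.*

*Proof.* Divide time into steps of length $h=2^{-22}$. Call a link open in a given step and direction if it carries an arrow in that direction and neither of its ends has a recovery mark. For $\beta\ge\beta_0$, this fails with probability at most $e^{-16}+2h\le2^{-20}$.

Among any $k$ bonds of the resulting percolation, at least $k/2$ are independent. Lemma 5.2 gives (a). For (b), the successive links are open in successive steps with probability at least $(1-2^{-20})^{3\ell}\ge2^{-\ell/8}$. One such attempt takes time less than $\ell$.

For (c), consider a step of length $2^{-J}$. With probability at least $(2^{-J-1}e^{-5})^\nu\ge4^{-J\nu}$, every node has a recovery mark and there is no arrow. No infection path spans such a step. ∎

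**The cell.** Let $m=6J$ and $\ell=32J^8$, and choose $W_0$ so that $W_J=2^{\ell/4}$. By (4),
$$HW_0/W_J\le2^{\ell/8},\qquad HW_0\le2^{3\ell/8}. \tag{6}$$

Attach to every station $s\ne a_1$ of $\mathcal M$ a pendant path $P(s)$ with $\ell$ links, called its *store*. The far end of a store is its *tip*. Every $J^7$th link of $P(s)$ is a *fuse*, that is, a two-state link with
$$u_e=1/\omega(s),\qquad v_e=1/(G\,\omega(s)).$$
The other links of the store are permanent. An intact store holds the infection for a very long time, but it loses the infection quickly when all its fuses are inactive.

This is the *two-state version* of $\mathcal C$, with terminals $a_1$ and $b_1$. Its size satisfies $\ell\le n\le J^{10}$, so $2^{n^{1/10}}\le2^J$. It has $O(J^2)$ switching links, and its chains have maximum degree at most five.

The *junctions* of $\mathcal C_L$ are the terminals of the copies, numbered $0,\dots,L$. Every junction except junction $0$ has a store. *Segment $i$* consists of copy $i$ together with the stores of junctions $i-1$ and $i$. Put
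$$S_1=\sqrt G\,W_0,\qquad S_2=HW_0 .$$
The next two lemmas concern the two-state version.

**Lemma 5.4.** *Let $\Psi$ be true and $\beta\ge\beta_0$. Let $s,s'$ be the junctions of a segment $i\ge2$, in either order. With probability $1-o(1)$, both of the following exist:*

- *an infection path in the segment from the tip of $P(s)$ to the tip of $P(s')$ during $[0,S_1]$;*
- *a keeper of $P(s')$ over $[0,2S_1]$.*

*Proof.* By Proposition 4.3(a), with probability $1-o(1)$ there is an itinerary $s=s_0,\dots,s_d=s'$ in $[0,W_0/3]$ with $d\le3\cdot2^K$. Condition on the links of $\mathcal M$ and fix this itinerary. Define the stays at $s_0$ and $s_d$ to be $[0,2S_1]$.

A fuse of $s_i$ is inactive at some time during the stay with probability at most $3/\sqrt G$. Each store has $32J$ fuses. So, except with probability $O(2^KJ/\sqrt G)=o(1)$, every store is intact during each of its stays.

Condition on the fuses as well. During $I_i$, the store $P(s_{i-1})$, the path of leg $i$ and the store $P(s_i)$ form an active path graph with at most $3\ell$ links. By Lemma 5.3(a,b), by (6) and by a union bound, the following hold with probability $1-o(1)$. Each of these path graphs has a tip-to-tip sweep during $I_i$, in the direction of the itinerary. Each $P(s_i)$ has a keeper over its stay.

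By (5), for $0<i<d$, the keeper of $P(s_i)$ meets the final part of sweep $i$ and, later, the initial part of sweep $i+1$. Joining these pieces gives the required infection path. ∎

**Lemma 5.5.** *Let $\Psi$ be false and $\beta\le2^J$. Let $U$ be one segment or the union of two adjacent segments. With probability $1-o(1)$, there is no keeper of $U$ over $[0,S_2]$, and no infection path passes between the two junctions of a segment of $U$ during $[0,S_2]$.*

*Proof.* Let $\hat V_k$ consist of the copies of $V_k$ in $U$ and the stores attached to them. We claim that, with probability $1-o(1)$,
$$\text{for each }1\le k\le K+2,\text{ no infection path in }[0,S_2]\text{ remains in }\hat V_k\text{ for time }H\omega_k. \tag{7}$$

Fix $k$ and divide time into periods of length $2\omega_k$. Let $\mathcal E_k$ consist of the fuses in $\hat V_k$ and, if $k\le K+1$, the links of $U$ in bands $j>3k-3$. By (4), each link of $\mathcal E_k$ satisfies
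$$u_e+v_e\ge1/\omega_k,\qquad \frac{v_e}{u_e+v_e}\ge\frac1{G+1},\qquad u_e\le1/W_J .$$
Let $I$ be the interval of length $W_J$ that starts at the midpoint of a period. Given the history before the period, each link of $\mathcal E_k$ is inactive throughout $I$ with probability at least
$$\frac{(1-e^{-1})e^{-1}}{G+1}\ge\frac1{5G}.$$
All of them are inactive throughout $I$ with probability at least $G^{-O(J^2)}$.

Removing $\mathcal E_k$ separates the stations in $\hat V_k$ from one another within $\hat V_k$. Indeed, a wire of $X_l$ with both ends in $V_k$ has $l\ge k$, so its links lie in $\mathcal E_k$. Also, any path from $c_0$ to $c_K$ along the $Y$-wires uses a link of a clause band. For $k=K+2$ there are no stations to separate.

Hence every remaining component of $\hat V_k$ has $\nu\le J^7+12J\le2J^7$ nodes, and $4^{-J\nu}\ge2^{-\ell/8}$. Since $|I|=2^{\ell/4}$, Lemma 5.3(c) shows that, with probability at least $1/2$, no component has a keeper over $I$. This remains true if all its links are made active.

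So, whatever the past, a period has no keeper of $\hat V_k$ with probability at least $G^{-O(J^2)}$. An interval of length $H\omega_k$ contains $H/2-1$ consecutive periods. By (6), there are at most $2^\ell$ choices for the first of them. Thus (7) fails with probability at most
$$(K+2)\,2^\ell\exp\bigl(-(H/2-1)\,G^{-O(J^2)}\bigr)=o(1),$$
because $H=G^{J^3}$.

The case $k=1$ of (7) excludes a keeper of $U$. Now suppose that an infection path passes between the two junctions of a segment. Keep a part of it that joins them and visits neither in between, and collapse each store to its station. The result is a crossing of $\mathcal M$, and by (7) it is restless. Proposition 4.3(b) finishes the proof. ∎

**Unit rates.** Every switching rate above has the form $2^{-k}$ with $\ell/4\le k\le\ell$. We realize such a rate by the familiar device of waiting for $k$ consecutive successes.

Replace a state with exit rate $2^{-k}$ by hidden phases $0,\dots,k-1$. The phase is reset to $0$ at rate $1$, and it advances at rate $1$. Advancing from phase $k-1$ switches the link and enters phase $0$ of the other state. This gives the *unit-rate version* of $\mathcal C$. It is irreducible and has polynomial size.

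**Lemma 5.6.** *In either version, condition on arbitrary hidden states at time $-S_1$. The activity of the links of two adjacent segments during $[0,S_2]$ is then within total variation distance $o(1)$ of its law in the stationary two-state version.*

*Proof.* Consider a sojourn that starts in phase $0$, with density $f$ and survival function $F$. Decomposing at the last reset, including resets that occur in phase $0$, gives
$$f(t)=g(t)+\int_0^tF(t-s)\,g(s)\,ds,\qquad g(s)=e^{-2s}\frac{s^{k-1}}{(k-1)!}.$$
Put $\alpha=2^{-k}$. Then $\int g=\alpha$ and $\int s\,g(s)\,ds=k\alpha/2$. Since $F$ is nonincreasing and at most $1$,
$$\int_0^\infty\bigl|F(t-s)1_{t>s}-F(t)\bigr|\,dt\le2s .$$
Therefore $r=f-\alpha F$ satisfies $\|r\|_1\le(k+1)\alpha$.

Let $f_0(t)=\alpha e^{-\alpha t}$. Solving $F'=-\alpha F-r$ gives $f-f_0=r-r*f_0$. So the sojourn is within total variation distance $(k+1)2^{-k}\le(\ell+1)2^{-\ell/4}$ of an exponential time with rate $2^{-k}$.

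From any hidden state at time $-S_1$, a unit-rate link is in phase $0$ at some time before $-S_1/2$, except with probability $e^{-S_1/2}$. From that time on, couple its successive sojourns with those of the two-state link. By (6), the expected number of two-state sojourns that begin before $S_2$ is at most $3\cdot2^{\ell/8}$. The coupling therefore fails with probability $O(\ell\,2^{-\ell/8})$.

Finally, $u_e+v_e\ge1/W_0$. So a two-state link started before $-S_1/2$ is within distance $e^{-\sqrt G/2}$ of stationarity at time $0$. Summing these errors over the $O(J^2)$ switching links proves the lemma. ∎

*Proof of Theorem 3.1.* Both versions of $\mathcal C$ can be built in polynomial time, and the following argument applies to both.

In each part we fix a time $S\ge S_1$ and define *bad* pairs $(i,t)$, for $1\le i\le L$ and integers $t\ge0$. Whether $(i,t)$ is bad will depend only on segments $i$ and $i+1$ during $[tS,(t+2)S]$. Given the history up to time $(t-1)S$, its probability will be $o(1)$, by Lemma 5.6 together with Lemma 5.4 or Lemma 5.5. In particular, it is at most $2^{-90}$.

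Among any $k$ pairs, at least $k/9$ lie in one residue class modulo $3$ in both coordinates. In such a class, different values of $i$ involve disjoint parts of the network. For equal values of $i$ we may condition successively in time. Hence
$$\Pr(k\text{ given pairs are all bad})\le2^{-10k}. \tag{8}$$

*Part 1.* Take $S=S_1$, and use the strip of Lemma 5.2 on the junctions $1,\dots,L$. It has width $L-1$. The bond in the square $[i-1,i]\times[t,t+1]$ prescribes a direction across segment $i$. Declare the bond closed, and $(i,t)$ bad, if the event of Lemma 5.4 fails for that direction after a time shift by $tS$.

An open path with $T$ bonds provides keepers $\kappa_0,\dots,\kappa_{T-1}$ of successive stores, where $\kappa_t$ spans $[tS,(t+2)S]$. The bond at time $t+1$ provides a tip-to-tip infection path during $[(t+1)S,(t+2)S]$. By (5), this path meets $\kappa_t$ and then $\kappa_{t+1}$. Joining these pieces gives an infection path over $[0,TS]$.

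Lemma 5.2 with $T=2^{L-2}$ now yields $\Pr(\tau_L\ge TS)\ge1/2$. Therefore $E\tau_L\ge2^{L-3}S\ge2^L$.

*Part 2.* Take $S=S_2$, and call $[tS,(t+1)S]$ slot $t$. Declare $(i,t)$ bad if the event of Lemma 5.5 fails in slot $t$ for the union of segments $i$ and $i+1$. For $i=L$, use segment $L$ alone.

Suppose that an infection path spans the first $k$ slots. In each slot $t$ it produces a nonempty interval $B_t$ of indices $i$ for which $(i,t)$ is bad, as follows.

- If the path visits at least two junctions in the slot, let $B_t$ consist of the segments between the extreme junctions visited. Each of these segments is traversed.
- Otherwise the path remains in the union of two adjacent segments $i$ and $i+1$. Let $B_t=\{i\}$.

In slot $t$, the path stays in segments within distance one of $B_t$. So $B_t$ and $B_{t+1}$ are at distance at most three.

Write $n_t=|B_t|$. There are at most $L$ positions for $B_0$. Given $B_t$ and $n_{t+1}$, there are at most $n_t+n_{t+1}+5\le7n_tn_{t+1}$ positions for $B_{t+1}$. By (8),
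$$\Pr(\tau_L>kS)\le L\Bigl(\sum_{\nu\ge1}7\nu^2\,2^{-10\nu}\Bigr)^k\le L\,2^{-k}.$$
Thus $E\tau_L\le S(\log_2L+3)$. By (6) and $n\ge\ell$, this is at most $2^n\log_2L$.

For large $J$, the ratio $2^{n^{1/10}}/\beta_0$ exceeds the square of $2^{n^{1/11}}$. An approximation within the latter factor therefore decides $\Psi$. ∎

*Proof of Corollary 3.2.* For hardness, pad $\Psi$ until the cell size $n_0$ satisfies $\beta\le2^{n_0^{1/10}}$. Take $L=n_0^C$ for a large integer constant $C=C(\varepsilon)$. The chain has $n=L(n_0-1)+1$ nodes, with $L\ge n^{1-\varepsilon}$ and $2^{n_0}\log_2L\le2^{n^\varepsilon}$. Theorem 3.1 now gives the reduction.

For membership, the infected set and the hidden link states together form a Markov process with exponentially many states. Its mean absorption times solve a nonsingular rational linear system whose entries are computable in polynomial time. Such a system can be solved in space polylogarithmic in its size [18]. Averaging over the stationary link states computes $E\tau$ in polynomial space. ∎

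### 5.3 Proof of Theorem 3.4

Take $\mathcal M$ with $m\ge6J$ and $W_0=G^{-6}$. Join a new node $b'$ to $b_1$ by a two-state link $e_0$ with $u_{e_0}=G^{-3}$ and $v_{e_0}=G^{-1}$. This link is active with probability $\pi_0=1/(1+G^2)$. Set
$$\delta_{a_1}=G^{-3},\qquad \delta_{b_1}=\delta_{b'}=\tfrac12,\qquad \delta_w=1/\omega(w)\ge G^6\ \text{ for all other nodes }w .$$
The maximum degree is at most four. The idea is that sustained growth requires waiting at $a_1$ and traveling to $b_1$ when $e_0$ is active.

*If $\Psi$ is true, then $\Lambda(1)>0$.* Consider the event that $e_0$ is active throughout $[0,G]$, and that Proposition 4.3(a) provides itineraries from $a_1$ to $b_1$ in $[0,W_0/3]$ and back in $[G-W_0/3,G]$. Its probability is at least $\pi_0/(2e)$.

On this event, restrict the walk expansion to walks that follow the two itineraries. Every recovery rate is at most $1/W_J$. So a leg with $d\le6J$ links contributes a factor of at least $e^{-1}W_J^d/d!$. Each wait at a station contributes at least $e^{-1}$. By (4), the two itineraries together contribute
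$$\exp\bigl(-O(2^KJ^7m)\bigr)=e^{-o(G)}.$$

Between the itineraries there is a time $t\ge G-1$. During it, the walks on $e_0$ from $b_1$ to $b_1$ contribute $e^{-t/2}\cosh t\ge\frac12e^{t/2}$. Hence $\log\Phi(G)_{a_1a_1}\ge G/4$ on the event.

The constant walk always gives $\log\Phi(G)_{a_1a_1}\ge-G^{-2}$. By (1),
$$\Lambda(1)\ge\frac{\pi_0}{8e}-G^{-3}>0 .$$

*If $\Psi$ is false, then $\Lambda(G)<0$.* Let $T=G^6\le HW_0$, and let $z$ be a real vector. For a link $\{i,j\}$ of $\mathcal M$ with $i\in\{a_1,b_1\}$, use
$$2Gz_iz_j\le\tfrac14G^{-3}z_i^2+4G^5z_j^2 .$$
For every other link, use $2Gz_iz_j\le G(z_i^2+z_j^2)$. The nodes $a_1$ and $b_1$ are not adjacent, and each has degree at most two in $\mathcal M$. Since $16G^5-G^6\le-1$, we obtain
$$z^\top(GA(t)-D)z\le-\tfrac12G^{-3}z_{a_1}^2+\bigl(GA_{e_0}(t)-\tfrac14\bigr)\bigl(z_{b_1}^2+z_{b'}^2\bigr)-\sum_{\text{other }w}z_w^2 . \tag{9}$$

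Let $Z$ be the total active time of $e_0$ in $[0,T]$. Then $EZ\le T/G^2$ and $\operatorname{Var}Z\le2T/G$. By Chebyshev's inequality, $\Pr(GZ>T/8)\le512\,G^{-5}$. Together with Proposition 4.3(b), this shows that outside an event of probability $O(G^{-5})$ we have $GZ\le T/8$ and no restless crossing in $[0,T]$.

Assume both. Every walk over $[0,T]$ belongs to at least one of three classes.

- Walks avoiding $b_1$ and $b'$. By (9), their weights form a matrix of norm at most $e^{-G^{-3}T/2}$.
- Walks avoiding $a_1$. By (9), their matrix has norm at most $e^{GZ-T/4}\le e^{-T/8}$.
- Walks visiting both $a_1$ and $b_1$. Each contains a crossing that is not restless, so $\int\delta_{w(s)}\,ds>H$. Their matrix has row sums, column sums and hence norm at most $e^{4GT-H}\le e^{-T}$.

Thus $\|\Phi(T)\|\le3e^{-G^{-3}T/2}$ outside the exceptional event. We always have $\|\Phi(T)\|\le e^{4GT}$. By (1),
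$$\Lambda(G)\le-\tfrac14G^{-3}+O(G^{-4})<0 .$$

We conclude that $\beta_{\rm as}\le1$ if $\Psi$ is true, and $\beta_{\rm as}\ge2^m$ if $\Psi$ is false. By (4), the input length is $N=O(J^7m)$. Choosing $m$ to be a sufficiently large fixed power of $J$ gives $m\ge N^{1-\varepsilon}$. ∎

### 5.4 Proof of Proposition 3.5

Two-state links are reversible. So (2) is self-adjoint on $L^2(\pi)^n$, where $\pi$ is the stationary law of $\theta$. Put $\mathcal Q_i(f)=\langle f,(\delta_i-\Pi)f\rangle$, and let $\theta_e\in\{0,1\}$ indicate that $e$ is active. Then (2) is Hurwitz stable exactly when
$$2\beta\sum_{e=\{i,j\}}\langle f_i,\theta_ef_j\rangle<\sum_i\mathcal Q_i(f_i)\quad\text{for all }(f_1,\dots,f_n)\ne0 . \tag{10}$$

Suppose first that $f$ depends only on $\theta_e$. Minimizing over its value at $\theta_e=0$ gives
$$\mathcal Q_i(f)\ge\gamma_{i,e}\,\langle f,\theta_ef\rangle,$$
with equality for some positive $f$. The inequality extends to every $f$. To see this, condition on the other links and discard their nonnegative contributions to $\mathcal Q_i$.

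The Cauchy–Schwarz inequality now gives
$$2\langle f_i,\theta_ef_j\rangle\le\beta_e^{-1}\bigl(\mathcal Q_i(f_i)+\mathcal Q_j(f_j)\bigr).$$
Summing over links proves (10) for $\beta<\Delta^{-1}\min_e\beta_e$.

Conversely, fix $e=\{i,j\}$. Take $f_i$ and $f_j$ to be the two minimizers, normalized so that $\mathcal Q_i(f_i)=\mathcal Q_j(f_j)=1$, and let all other components vanish. Then (10) reads $2\beta/\beta_e<2$. Hence $\beta_{\rm mean}\le\beta_e$. ∎

## 6 Conclusion and Discussion

Independence of the links does not make the epidemic threshold of a time-varying network tractable. An SIS epidemic among identical nodes of bounded degree can evaluate a quantified Boolean formula, with the time scales of the links playing the role of the quantifiers. Unless P = PSPACE, every polynomial-time estimate of the threshold errs by a superpolynomial factor on some AMEI networks. This includes any efficiently computable estimate based on the aggregated static network. The same obstacle faces cost-optimal containment, since it is already PSPACE-hard to decide whether any intervention is needed.

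These are worst-case results for undirected networks in continuous time. The links in our instances are not identically distributed, and their time scales span an exponential range, even when unit hidden rates generate them. The logarithmic bound in Theorem 3.1 has a prefactor that is exponential in the cell size. Theorem 3.4 also needs widely different recovery rates. We prove completeness only in Corollary 3.2; for the two thresholds we prove hardness. We do not know whether the threshold remains hard to approximate when all links follow the same switching law.
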